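# Uniquely solvable horizontal linear complementarity problems on which standard modulus-based multisplittings are unstable for every parameter matrix

Claude

*Autonomous unpublished manuscript*

**Summary**

Modulus-based synchronous multisplitting methods are known to converge for horizontal linear complementarity problems of two $H_+$-matrices with matching signs, provided that the first matrix dominates the second entrywise. In this article, we show that a violation of domination by an arbitrarily small factor $1+\eta$ can defeat every choice of the parameter matrix, of the weights and of the number of processors. We construct dense, uniquely solvable problems of arbitrarily large order $n$, with condition numbers bounded independently of $n$, on which two families of methods are unstable. The first consists of the accelerated overrelaxation multisplittings in the known parameter range, in any ordering. The second consists of the $H$-compatible multisplittings whose local systems have no irreducible block of order above $cn$, where $c=c(\eta)>0$. Instability means that the solution is an unstable fixed point for an open set of right-hand sides. We also give sparse examples, for methods with a prescribed ordering or with bounded overlap.

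**KEYWORDS**

horizontal linear complementarity problems, instability, matrix multisplitting, modulus-based methods

## 1 | INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for vectors $z,w$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\qquad z^Tw=0. \tag{1}$$

The standard linear complementarity problem (LCP) is the case $B=I$.

Modulus-based matrix splitting methods for LCPs [1] were combined with the multisplittings of O'Leary and White [2] by Bai and Zhang [3]. Later work has enlarged their convergence domains and studied the choice of the diagonal parameter matrix $\Omega$; see References 4 and 5 and the survey in Reference 6. For HLCPs, single splittings were introduced in Reference 7 and analyzed further in Reference 8.

Mezzadri [9] then introduced modulus-based multisplitting (MM) methods for HLCPs, including their accelerated overrelaxation (MMAOR) version. His convergence theorems concern $H_+$-matrices with matching signs, and they require

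$$\Omega\ge D_AD_B^{-1},\qquad |b_{ij}|\,\omega_j\le |a_{ij}|\quad(i\ne j), \tag{2}$$

where $D_A,D_B$ are the diagonal parts of $A,B$. Other conditions that tie $A$ to $B$, such as a common convergent majorant or common column dominance, appear in recent error bounds [10].

All of these conditions are only sufficient. Moreover, one divergent method would say little about the scope of multisplitting, because the user may change $\Omega$, the splittings, the ordering, the partition and the weights. For LCPs this freedom is decisive. A theorem of Fisher and Fuller [11] implies that, whenever an LCP is uniquely solvable for all $q$, some diagonal splitting is locally stable for some $\Omega$. It is therefore natural to ask whether unique solvability can replace (2) when the method is chosen to suit the problem.

We answer this question negatively, even for pairs that miss (2) by an arbitrarily small factor. Our main result, Theorem 3, gives well-conditioned dense pairs on which all MMAOR methods in the parameter range of Reference 9 are unstable, for every $\Omega$ and every ordering. On the same pairs, an $H$-compatible multisplitting can be stable only if some processor solves an irreducible linear system involving a fixed fraction of all the unknowns. To our knowledge, no earlier example for HLCPs of $H_+$-matrices excludes all these choices at once.

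Several ingredients have earlier sources. Detecting instability by the sign of a determinant is standard in decentralized integral control [12]. Cyclic $P$-matrices were used by Morris [13] to obstruct pivoting methods. The reduction of a nearly decomposable system to its aggregates goes back to Simon and Ando [14]. What we add is a pair that loses unique solvability under every nonnegative diagonal shift of a certain size, and a reduction to that pair which is uniform over the multisplittings and over $\Omega$.

In Section 2, we define stability and give a first elementary example. In Section 3, we prove the main theorem and show that neither of its two hypotheses on the splittings can be removed. Section 4 contains further sparse examples, and Section 5 concludes the article.

## 2 | THE MM ITERATION AND ITS STABILITY

### 2.1 | Notation and preliminaries

Inequalities and absolute values of matrices are entrywise, and $e$ is a vector of ones. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A matrix $A$ with positive diagonal is an $H_+$-matrix if the spectral radius $\rho$ of $D_A^{-1}|D_A-A|$ is less than one. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$.

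For $\sigma\subseteq\{1,\dots,n\}$, the *column representative* $C_\sigma$ takes its $j$th column from $A$ if $j\in\sigma$ and from $B$ otherwise. Problem (1) has exactly one solution for every $q$ if and only if all the determinants $\det C_\sigma$ are nonzero and of the same sign [15].

Let $\Omega=\operatorname{diag}(\omega_j)$ be a positive diagonal matrix and let $\gamma>0$. Take splittings $A=M_{A_k}-N_{A_k}$ and $B=M_{B_k}-N_{B_k}$, $k=1,\dots,\ell$, and nonnegative diagonal weights $E_k$ with sum $I$. Put

$$M_k=M_{A_k}+M_{B_k}\Omega,\qquad P=\sum_{k=1}^{\ell}E_kM_k^{-1},$$

where each $M_k$ is nonsingular. The MM method of Reference 9 can be written as

$$x^{(m+1)}=x^{(m)}-P\left[A(|x^{(m)}|+x^{(m)})-B\Omega(|x^{(m)}|-x^{(m)})-\gamma q\right], \tag{3}$$

with $z=(|x|+x)/\gamma$ and $w=\Omega(|x|-x)/\gamma$. The MMAOR method has

$$M_k=\alpha^{-1}\left[D_A+D_B\Omega-\beta(L_{A_k}+L_{B_k}\Omega)\right],\qquad\alpha>0.$$

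Throughout, $L_{A_k}$ and $L_{B_k}$ are obtained from the strictly lower triangular parts of $-A$ and $-B$ by replacing any entries with zeros.

**Theorem 1** (Reference 9, theorems 2 and 3). *Let $A,B$ be $H_+$-matrices satisfying (2), with $\operatorname{sign}a_{ij}=\operatorname{sign}b_{ij}$ whenever $b_{ij}\neq0$, and let (1) have a unique solution. Then the MM method converges to it from every initial vector in either of the following cases:*

*(i) all splittings are $H$-compatible and all $M_k$ are $H_+$-matrices;*

*(ii) the method is MMAOR and*

$$0<\beta\le\alpha<\min_j\frac{a_{jj}+b_{jj}\omega_j}{\rho a_{jj}+b_{jj}\omega_j}. \tag{4}$$

All our examples belong to the following class.

**Definition 1.** For $\eta\ge0$, we call $(A,B)$ an *$\eta$-pair* if

- $A$ and $B$ are $H_+$-matrices with $D_A=D_B$;
- $\operatorname{sign}a_{ij}=\operatorname{sign}b_{ij}$ and $|b_{ij}|\le(1+\eta)|a_{ij}|$ for all $i,j$;
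- $\det C_\sigma>0$ for all $\sigma$.

Theorem 1 applies to every $0$-pair with $\Omega=I$. We fix an arbitrary $\eta>0$ from now on.

### 2.2 | The local iteration matrices

Let $O_\sigma$ be the open orthant in which $x_j>0$ exactly for $j\in\sigma$. Let $\Omega_\sigma$ be diagonal, with entries $1$ for $j\in\sigma$ and $\omega_j$ otherwise. On the closure of $O_\sigma$, the map (3) is affine with matrix

$$T_\sigma=I-2PC_\sigma\Omega_\sigma .$$

We call the method *stable* if every $T_\sigma$ has spectral radius less than one, and *unstable* if some $T_\sigma$ has spectral radius greater than one.

When each $M_k$ has a positive diagonal part $D_k$, we write

$$M_k=(I-Y_k)D_k,\qquad \Delta=\sum_kE_kD_k^{-1},\qquad W_k=\Delta^{-1}E_kD_k^{-1}.$$

The matrices $W_k$ are again nonnegative diagonal weights with sum $I$, and

$$P=\Delta Q,\qquad Q=\sum_kW_k(I-Y_k)^{-1}. \tag{5}$$

For $s\ge 0$, we then set $X_\sigma(s)=s\Delta^{-1}\Omega_\sigma^{-1}$.

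**Lemma 1.** *Let $(A,B)$ be an $\eta$-pair.*

*(i) Suppose that the method is unstable. Then, for all $q$ in a nonempty open cone, the fixed point $x^*$ corresponding to the solution is the center of a ball which almost every orbit starting in that ball leaves. If all $2^n$ local iteration matrices are nonsingular, the initial vectors that give convergence to $x^*$ form a set of measure zero.*

*(ii) In the setting of (5), the method is unstable if $\det(X_\sigma(s)+QC_\sigma)<0$ for some $\sigma$ and some $s>0$.*

*Proof.* For (i), let $y^TT_\sigma=\lambda y^T$ with $y\in\mathbb C^n\setminus\{0\}$ and $|\lambda|>1$. Take $x^*\in O_\sigma$ and $q=2C_\sigma\Omega_\sigma x^*/\gamma$. These vectors $q$ form an open cone. Each step taken in $O_\sigma$ multiplies $y^T(x-x^*)$ by $\lambda$. Hence an orbit that stays in a ball about $x^*$ contained in $O_\sigma$ must lie in the proper affine subspace $y^T(x-x^*)=0$.

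Every orbit converging to $x^*$ therefore reaches this subspace in finitely many steps. If the affine pieces of (3) are nonsingular, preimages of null sets are null, which proves the last assertion of (i).

For (ii), we have $sI+PC_\sigma\Omega_\sigma=\Delta(X_\sigma(s)+QC_\sigma)\Omega_\sigma$. The determinant of this matrix is negative at $s$ and positive for large arguments, so it vanishes at some $s_1>s$. Thus $1+2s_1$ is an eigenvalue of $T_\sigma$. ∎

*Remark 1.* For MMAOR, each $\det T_\sigma$ is a polynomial in $\alpha$ with constant term one. Once the other parameters are fixed, the nonsingularity condition in (i) excludes only finitely many values of $\alpha$. In the singular cases we claim instability only.

### 2.3 | A first special case: Consecutive blocks

The implementation in Reference 9 divides the indices into $\ell$ consecutive blocks of nearly equal size, and $M_k$ has off-diagonal entries only in its $k$th diagonal block. For this partition, a small example excludes even arbitrary local matrices.

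**Theorem 2.** *For every $n=4d$, there is an $\eta$-pair with at most three nonzeros in each row and column that has the following property. For every $\Omega$, the method is unstable whenever $P$ is nonsingular and $(P^{-1})_{ij}=0$ for $|i-j|\ge d$. This includes the partition above for every $\ell\ge4$, with arbitrary nonsingular local blocks.*

*Proof.* Set $t=1/(1+\eta)$ and

$$R=\begin{pmatrix}1&\eta/2\\-\eta/2&1\end{pmatrix},\qquad A=\begin{pmatrix}I_2&R\\tI_2&I_2\end{pmatrix}\otimes I_d,\qquad B=\begin{pmatrix}I_2&tR\\I_2&I_2\end{pmatrix}\otimes I_d .$$

Both matrices are $H_+$-matrices, since $t(1+\eta/2)<1$. The determinant of a column representative is a product of $d$ factors

$$\det(I-R\operatorname{diag}(f,g))=(1-f)(1-g)+\eta^2fg/4,\qquad f,g\in\{1,t,t^2\}.$$

These factors are positive, so $(A,B)$ is an $\eta$-pair.

One representative is $C_\sigma=\left(\begin{smallmatrix}I_2&R\\I_2&I_2\end{smallmatrix}\right)\otimes I_d$. The inverse of its $4\times4$ factor has both diagonal blocks equal to $(I-R)^{-1}$, whose diagonal is zero. Hence $(C_\sigma^{-1})_{ij}=0$ for $|i-j|<d$, and

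$$\operatorname{tr}\left[(PC_\sigma\Omega_\sigma)^{-1}\right]=\operatorname{tr}(\Omega_\sigma^{-1}C_\sigma^{-1}P^{-1})=0 .$$

Some eigenvalue $\lambda\neq0$ of $PC_\sigma\Omega_\sigma$ therefore has nonpositive real part, and $|1-2\lambda|>1$. ∎

This example decouples after a reordering, so it says nothing about a partition chosen to suit the matrices. The next section removes this weakness, and also allows arbitrary overlap.

## 3 | INSTABILITY ANALYSIS

We first describe the splittings to be excluded.

**Definition 2.** A matrix $M$ is *subordinate* to an $\eta$-pair if it has a positive diagonal and, for $i\ne j$,

$$m_{ij}a_{ij}\ge0,\qquad \rho\,\frac{|m_{ij}|}{m_{jj}}\le\frac{\max(|a_{ij}|,|b_{ij}|)}{a_{jj}} .$$

The *width* of $M$ is $\max_i\#\{j: m_{ij}m_{ji}\ne0\}$.

In an $H$-compatible splitting of $A$, each diagonal entry of $M_{A_k}$ is at least that of $A$. Each off-diagonal entry is that of $A$ multiplied by a number in $[0,1]$. The same holds for $B$, so $H$-compatible splittings give subordinate matrices $M_k$ for every $\Omega$. So do the MMAOR splittings with $\alpha>0$ and $0\le\beta\le1/\rho$, a range which contains (4).

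A matrix that is triangular in some ordering has width one. In general, the width is at most the order of the largest irreducible diagonal block, and at most the largest number of nonzeros in a row.

### 3.1 | A pair that tolerates no diagonal shift of a certain size

Choose $K\in(1,2]$ with $K^3\le1+\eta$. Then choose $\varepsilon\in(0,1)$ such that

$$\rho_0:=(1+\varepsilon)K^{-1/2}+\varepsilon<1 .$$

Put $\Lambda=K/(K-1)$ and $\delta=\varepsilon/(1024\Lambda^2)$. Fix an even integer $h\ge2$ with

$$hK^{-h}\le\varepsilon/16,\qquad K^h\varepsilon\delta\ge256, \tag{6}$$

and let $r=2h$. All these constants depend only on $\eta$.

Define $Z\in\mathbb R^{r\times r}$ by $Ze_p=e_{p+1}$ for $p<r$ and $Ze_r=-e_1$. Let $J=-Z^h$, so that $J^2=-I$. For a positive diagonal matrix $F=\operatorname{diag}(f_p)$, set

$$\widehat C(F)=(I+\varepsilon J)(I-ZF).$$

Then

$$\det\widehat C(F)=(1+\varepsilon^2)^h(1+f_1\cdots f_r)\ge1. \tag{7}$$

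Let $\widehat A$ correspond to $F=\operatorname{diag}(K,K^{-2},K,K^{-2},\dots)$, and let $\widehat B$ correspond to $F=\operatorname{diag}(K^{-2},K,K^{-2},K,\dots)$. Their column representatives are exactly the matrices $\widehat C(F)$ with all $f_p\in\{K,K^{-2}\}$.

Column $p$ of $\widehat C(F)$ has diagonal entry $1$. Its other nonzero entries have moduli $f_p,\varepsilon,\varepsilon f_p$ and lie in rows $p+1,p+h,p+h+1$ modulo $r$. Their signs do not depend on $F$. For either alternating choice of $F$, the vector with entries $y_p=\sqrt{f_p}$ satisfies

$$y^T|I-\widehat C(F)|=\rho_0\,y^T, \tag{8}$$

because $h$ is even. Thus $(\widehat A,\widehat B)$ is an $\eta$-pair.

The factor $I+\varepsilon J$ has no effect on solvability. After a diagonal shift, however, it creates a weak positive feedback across the cycle, and a suitable representative amplifies this feedback by $K^h$.

**Lemma 2.** *Let $X^A,X^B$ be nonnegative diagonal matrices of order $r$, and suppose that the largest of their $2r$ diagonal entries is $\delta$. Then some column representative $\widehat C+\widehat X$ of $(\widehat A+X^A,\widehat B+X^B)$ satisfies*

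$$\det(\widehat C+\widehat X)\le-2^{-r}.$$

*Proof.* Conjugation by $Z$ fixes $J$ and rotates the entries of diagonal matrices. We may therefore assume that the shift $\delta$ belongs either to column $h$ with $f_h=K$, or to column $h+1$ with $f_{h+1}=K^{-2}$. Choose $f_p=K$ for $p\le h$ and $f_p=K^{-2}$ for $p>h$. The corresponding shift $\widehat X$ has entries in $[0,\delta]$, and its entry in position $h$ or $h+1$ equals $\delta$.

Put $g_i=f_1\cdots f_{i-1}$ and $\varphi=f_1\cdots f_r=K^{-h}$. Since $(ZF)^r=-\varphi I$,

$$(I-ZF)^{-1}_{ij}=\frac1{1+\varphi}\begin{cases}g_i/g_j,&i\ge j,\\-\varphi g_i/g_j,&i<j.\end{cases}$$

Define $u_i=K^{-h}g_i$. Define $v_j=1/g_j$ for $j\le h$ and $v_j=-\varphi/g_j$ for $j>h$. Then

$$(I-ZF)^{-1}=\frac{K^h}{1+\varphi}\,uv^T+R .$$

The only nonzero entries of $R$ are $-K^{-(j-i)}$ for $i<j\le h$ and $K^{-2(i-j)}$ for $h<j\le i$. Hence

$$\|R\|_\infty\le\Lambda,\qquad \|u\|_\infty=1,\qquad\|v\|_1\le2\Lambda .$$

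Let

$$X'=(I+\varepsilon J)^{-1}\widehat X=(1+\varepsilon^2)^{-1}(I-\varepsilon J)\widehat X .$$

Then $\|X'\|_\infty\le2\delta$ and $\|RX'\|_\infty\le2\Lambda\delta\le1/2$. The determinant formula for a rank-one update gives

$$\det(\widehat C+\widehat X)=\det\widehat C\,\det(I+RX')\left[1+\frac{K^h}{1+\varphi}\,v^TX'(I+RX')^{-1}u\right]. \tag{9}$$

We have $v_iu_i=K^{-h}$ for $i\le h$ and $v_iu_i<0$ for $i>h$. All entries of $v^TJ$ are positive, and

$$(v^TJ)_hu_h=K^{-3},\qquad (v^TJ)_{h+1}u_{h+1}=1 .$$

By (6) and $K\le2$, it follows that

$$v^TX'u\le\frac{\delta\,(hK^{-h}-\varepsilon K^{-3})}{1+\varepsilon^2}\le-\frac{\varepsilon\delta}{32}.$$

Replacing $u$ by $(I+RX')^{-1}u$ changes this quantity by at most $2\Lambda\cdot2\delta\cdot4\Lambda\delta=\varepsilon\delta/64$. The bracket in (9) is thus at most $1-K^h\varepsilon\delta/128\le-1$. Finally, $\det\widehat C\ge1$ and $\det(I+RX')\ge2^{-r}$. ∎

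### 3.2 | The main theorem

We now replace each index of $(\widehat A,\widehat B)$ by a *class* of $d$ indices. Let $n=rd$, let $\Pi=ee^T/d$ have order $d$, and let $U=I_r\otimes e\in\mathbb R^{n\times r}$. For $0<\nu\le1$, define

$$A=I-(I_r-\nu\widehat A)\otimes\Pi,\qquad B=I-(I_r-\nu\widehat B)\otimes\Pi. \tag{10}$$

For small $\nu$, the coupling within a class is much stronger than the coupling between classes.

**Lemma 3.** *The matrices (10) form an $\eta$-pair. The norms $\|C_\sigma\|_2$ and $\|C_\sigma^{-1}\|_2$ are bounded in terms of $\eta$ and $\nu$ alone. If $d\ge1/\nu$, then $\rho\,a_{jj}\ge1-2\nu$.*

*Proof.* Both matrices have the constant diagonal $a_0=1-(1-\nu)/d$, and they inherit the entrywise conditions of Definition 1 from $(\widehat A,\widehat B)$. By (8), each of $|D_A-A|$ and $|D_B-B|$ has a positive left eigenvector $y\otimes e$ with eigenvalue $a_0-\nu(1-\rho_0)$. This proves the $H_+$ property and the bound on $\rho a_{jj}$.

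Every representative has the form $C_\sigma=I-UL$. Here the column of $L$ for an index in class $p$ is $(e_p-\nu\widehat Ae_p)/d$ or $(e_p-\nu\widehat Be_p)/d$. Since column $p$ of $\widehat C(F)$ is affine in $f_p$, we obtain $I-LU=\nu\widehat C(F)$ for some $F$ with diagonal entries in $[K^{-2},K]$. By (7), $\det C_\sigma\ge\nu^r$. The norm bounds follow from

$$C_\sigma^{-1}=I+U(\nu\widehat C(F))^{-1}L,$$

together with $\|U\|_2=\sqrt d$ and $\|L\|_2=O(d^{-1/2})$. ∎

The next lemma describes how a splitting of small width acts within one class.

**Lemma 4.** *Let $0<\nu\le1/4$ and $0\le Y\le\Pi$. Suppose that, for each $i$, at most $\nu d$ indices $j$ satisfy $y_{ij}y_{ji}\ne0$. Then $I-Y$ is nonsingular, $(I-Y)^{-1}\ge I$ and $\|(I-Y)^{-1}\|_\infty\le6$. The matrix $S=(I-Y)^{-1}(\Pi-Y)$ is row stochastic, with entries at most $6/d$. Moreover, every $u\in[0,1]^d$ with mean $a$ satisfies*

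$$Su\ge\tfrac12a(a-\nu)\,e. \tag{11}$$

*Proof.* Put $N=\Pi-Y\ge0$. For each $i$, we have $n_{ij}+n_{ji}\ge1/d$ for all but at most $\nu d$ indices $j$. Hence

$$d^{-1}u^TNu\ge\tfrac12a(a-\nu). \tag{12}$$

Taking $u=e$ gives $Y^2e\le\Pi Ye\le\frac58e$. The Neumann series of $Y$ therefore converges, and its sum has norm at most $2/(1-\frac58)<6$. Since $Ne=(I-Y)e$, the matrix $S$ is row stochastic, and its entries are at most $6/d$.

Finally, $S\ge N+YN$, and the entries of $u$ and $Nu$ lie in $[0,1]$. Thus

$$(Su)_i\ge\sum_j\left[n_{ij}u_j+y_{ij}(Nu)_j\right]\ge\sum_j(n_{ij}+y_{ij})\,u_j(Nu)_j=d^{-1}u^TNu,$$

and (11) follows from (12). ∎

**Theorem 3.** *For every $\eta>0$, there are constants $c>0$ and $\kappa$, and $\eta$-pairs of arbitrarily large order $n$, with the following properties:*

*(i) every column representative has spectral condition number at most $\kappa$;*

*(ii) for every $\Omega$, every $\ell$ and all weights $E_k$, the MM method is unstable whenever each $M_k$ is subordinate and has width at most $cn$.*

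*In particular, (ii) covers all MMAOR methods with $\alpha>0$ and $0\le\beta\le1/\rho$, even if each processor uses its own ordering of the unknowns. It also covers all $H$-compatible multisplittings in which the irreducible diagonal blocks of every $M_k$ have order at most $cn$.*

*Proof.* We use (10) with $d\ge1/\nu$ and $c=\nu/r$, so that $cn=\nu d\geq1$. The number $\nu\le1/4$ will be chosen sufficiently small in terms of $\eta$. Part (i) then follows from Lemma 3.

In the rest of the proof, $\|\cdot\|$ is the maximum row sum norm, and all $O(\cdot)$ constants depend only on $\eta$. They are independent of $\nu$, of $d$ and of the method.

*Step 1: Separating the classes.* Consider the matrices $Y_k$ in (5). By subordination and Lemma 3, their entries within a class lie in $[0,1/((1-2\nu)d)]$. Their entries between classes have modulus at most $2\nu/((1-2\nu)d)$.

Obtain $Y_k^0$ from $Y_k$ by deleting the entries between classes and multiplying the others by $1-2\nu$. Each diagonal block of $Y_k^0$ satisfies the hypotheses of Lemma 4, and every entry of $Y_k-Y_k^0$ is $O(\nu/d)$. Consequently, for small $\nu$,

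$$\|(I-Y_k)^{-1}-(I-Y_k^0)^{-1}\|=O(\nu).$$

Define

$$Q_0=\sum_kW_k(I-Y_k^0)^{-1},\qquad S_0=\sum_kW_k(I-Y_k^0)^{-1}(I_r\otimes\Pi-Y_k^0).$$

These sums take convex combinations row by row. Hence $\|Q-Q_0\|=O(\nu)$. Moreover, each of the $r$ diagonal blocks of $S_0$ is row stochastic, has entries at most $6/d$ and satisfies (11).

By (11), each row of such a block assigns mass at least $1/16$ to every set of at least $d/2$ indices. Given two rows, one of them is at most the other on such a set. Their entrywise minimum therefore has sum at least $1/16$. By the standard bound in terms of Dobrushin's coefficient [16], block $p$ has a unique stationary distribution $\pi_p$, and

$$\|S_0^j-U\Psi\|\le2(15/16)^j,\qquad j\ge1 .$$

Here each $\pi_p$ is extended by zeros to $\mathbb R^n$, and $\Psi\in\mathbb R^{r\times n}$ has rows $\pi_p^T$.

We have $\Psi U=I$ and $(S_0-U\Psi)^j=S_0^j-U\Psi$. Thus $\Phi:=I-S_0+U\Psi$ satisfies

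$$\det\Phi>0,\qquad\|\Phi^{-1}\|\le31,\qquad\Phi U=U,\qquad\Psi\Phi=\Psi. \tag{13}$$

Also, $\Psi Q_0U=\operatorname{diag}(\theta_p)$ with $1\le\theta_p\le6$.

*Step 2: Choosing $s$ and $\sigma$.* For $s\ge0$, define

$$u^A_j(s)=\frac{s}{s+\Delta_{jj}},\qquad u^B_j(s)=\frac{s}{s+\Delta_{jj}\omega_j},$$

$$\xi^A_p(s)=\frac{\pi_p^Tu^A(s)}{\nu\theta_p},\qquad\xi^B_p(s)=\frac{\pi_p^Tu^B(s)}{\nu\theta_p}.$$

The $2r$ functions $\xi_p^A,\xi_p^B$ are continuous and nonnegative. They vanish at $s=0$ and tend to $1/(\nu\theta_p)>\delta$ as $s\to\infty$. Fix $s>0$ at which their maximum equals $\delta$.

Apply Lemma 2 with $X^A=\operatorname{diag}(\xi_p^A)$ and $X^B=\operatorname{diag}(\xi_p^B)$, and let $\widehat C+\widehat X$ be the resulting representative. Let $\sigma$ be the union of the classes whose columns it takes from $\widehat A+X^A$. Then

$$C_\sigma=I-(I_r-\nu\widehat C)\otimes\Pi,\qquad C_\sigma U=\nu U\widehat C .$$

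Set $G=(I+X_\sigma(s))^{-1}$. Then $I-G=\operatorname{diag}(u)$, where $u$ agrees with $u^A(s)$ on $\sigma$ and with $u^B(s)$ elsewhere. Therefore

$$\Psi(I-G)U=\nu\operatorname{diag}(\theta_p)\widehat X,\qquad\|\Psi(I-G)\|\le6\nu. \tag{14}$$

Let $a_p$ be the mean of $u$ over class $p$. By (11),

$$\tfrac12a_p(a_p-\nu)\le\pi_p^TS_0u=\pi_p^Tu\le6\nu,$$

and so

$$a_p\le\nu+\sqrt{12\nu}=O(\sqrt\nu). \tag{15}$$

*Step 3: Reducing the determinant.* Put

$$S=I-QC_\sigma=\sum_kW_k(I-Y_k)^{-1}(I-C_\sigma-Y_k).$$

The entries of $I-C_\sigma-I_r\otimes\Pi$ are $O(\nu/d)$. By Step 1, the entries of $S-S_0$ are then $O(\nu/d)$ as well. Now

$$(X_\sigma(s)+QC_\sigma)G=I-SG=\Phi+R-U\Psi,\qquad R:=S_0(I-G)+(S_0-S)G .$$

The entry bound on $S_0$ and (15) give $\|R\|=O(\sqrt\nu)$. The identity $\Psi S_0=\Psi$ and (14) give the stronger estimate $\|\Psi R\|=O(\nu)$.

For small $\nu$, (13) implies that $\det(\Phi+R)>0$ and $(\Phi+R)^{-1}U=U+O(\sqrt\nu)$. Furthermore,

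$$\det(\Phi+R-U\Psi)=\det(\Phi+R)\,\det\left[I-\Psi(\Phi+R)^{-1}U\right],$$

and, again by (13),

$$I-\Psi(\Phi+R)^{-1}U=\Psi R(\Phi+R)^{-1}U=\Psi RU+O(\nu^{3/2}).$$

To evaluate $\Psi RU$, observe that

$$(S_0-S)U=QC_\sigma U=\nu QU\widehat C,$$

while (15) yields $\|(S_0-S)(I-G)\|=O(\nu^{3/2})$. Combining these relations with (14) and $\Psi QU=\operatorname{diag}(\theta_p)+O(\nu)$, we obtain

$$I-\Psi(\Phi+R)^{-1}U=\nu\operatorname{diag}(\theta_p)\left[\widehat C+\widehat X+O(\sqrt\nu)\right].$$

The entries of $\widehat C+\widehat X$ are bounded by $2$ in modulus, and its determinant is at most $-2^{-r}$. If $\nu$ is below a threshold depending only on $\eta$, the matrix in brackets thus has negative determinant. Since $\det G>0$, Lemma 1(ii) proves instability. The two special cases follow from the comments after Definition 2. ∎

*Remark 2.* Theorem 3 shows that the factor one in the domination condition (2) cannot be increased, even when unique solvability and a condition number bounded independently of $n$ are assumed. No other rule for $\Omega$, and no smaller range of $\alpha$ and $\beta$, can repair Theorem 1(ii) on the enlarged class. We have made no attempt to optimize $c$ and $\kappa$.

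### 3.3 | Both hypotheses on the splittings are needed

The following observations are consequences of the scaling argument of Fisher and Fuller [11]. We include them to mark the limits of Theorem 3.

**Proposition 1.** *Every $\eta$-pair admits a stable method with $\ell=1$ and $M_1$ subordinate. It also admits a stable method with $\ell=1$ and $M_1$ triangular. Every LCP that is uniquely solvable for all $q$ admits a stable method with diagonal $H$-compatible splittings.*

*Proof.* Let $N$ have order $m$ and positive leading principal minors $d_1,\dots,d_m$, and put $d_0=1$. Let $j_1<\dots<j_m$ be positive integers. The principal minors of order $i$ of $\operatorname{diag}(t^{j_1},\dots,t^{j_m})N$ sum to $t^{j_1+\dots+j_i}(d_i+O(t))$. After the substitution $\lambda=t^{j_i}\zeta$ and division by a power of $t$, the characteristic polynomial tends to $\pm\zeta^{m-i}(d_{i-1}\zeta-d_i)$ as $t\to0$. Hence, for small $t>0$, all $m$ eigenvalues lie in $(0,1/2)$.

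In the cases considered, all principal minors of $B^{-1}A$ are positive. Choose $\Omega=\operatorname{diag}(t^{-1},\dots,t^{-n})$ and $M_1=2B\Omega$. The eigenvalues of $T_\sigma$ are zeros and the numbers $1-\lambda$, where $\lambda$ runs over the eigenvalues of the principal submatrix $(\Omega^{-1}B^{-1}A)_{\sigma\sigma}$. The method is thus stable for small $t$. For an $\eta$-pair, $M_1$ is subordinate. For $B=I$, it arises from $M_A=\Omega$ and $M_B=I$, and these splittings are $H$-compatible once $\Omega\ge D_A$.

For the triangular choice, factor $B^{-1}=L_0U_0$, with $L_0$ unit lower triangular and $U_0$ upper triangular. This is possible because the inverse of an $H_+$-matrix has positive principal minors. The leading principal minors of $U_0C_\sigma$ equal those of $B^{-1}C_\sigma$, which are positive. It suffices to take $\Omega=I$ and $M_1^{-1}=\operatorname{diag}(t,\dots,t^n)U_0$ with $t$ small. ∎

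## 4 | SPARSE EXAMPLES

The matrices (10) are dense, and Theorem 3 does not cover $\beta>1/\rho$. We now obtain sparse pairs and an arbitrary bounded range of $\beta$. In exchange, we either prescribe the ordering or bound the overlap.

We use Lemma 2 in the following form. Let $G^A,G^B$ be diagonal matrices of order $r$ with diagonal entries in $[1/(1+\delta),1]$, and suppose that at least one of these entries equals $1/(1+\delta)$. Then some representative $\widehat C$, with the corresponding selection $\widehat G$ from $G^A,G^B$, satisfies

$$\det\left[I-(I-\widehat C)\widehat G\right]\le-4^{-r}. \tag{16}$$

Indeed, this matrix equals $(\widehat C+\widehat X)\widehat G$ with $\widehat X=\widehat G^{-1}-I$.

### 4.1 | MMAOR in a prescribed ordering

**Theorem 4.** *For every $\eta>0$ and every integer $\mu\ge1$, there is an $\eta$-pair with at most four nonzeros in each row and column on which every MMAOR method in the given ordering, with $\alpha>0$ and $|\beta|\le\mu$, is unstable. This holds for every $\Omega$, every $\ell$ and all weights.*

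*Proof.* We use $\mu+2$ blocks of order $r$. Both $A$ and $B$ have identity diagonal blocks. Both have the block $-I$ in positions $(1,2),\dots,(\mu,\mu+1)$ and $(\mu+2,1)$. In position $(\mu+1,\mu+2)$, we place $\widehat A-I$ in $A$ and $\widehat B-I$ in $B$. All other blocks vanish.

By (8), the matrices $|I-A|$ and $|I-B|$ have spectral radius $\rho_0^{1/(\mu+2)}$. Each representative has the same determinant as a representative of $(\widehat A,\widehat B)$. Thus $(A,B)$ is an $\eta$-pair.

Only the block $(\mu+2,1)$ lies below the diagonal. Hence (5) holds with $\Delta=\alpha(I+\Omega)^{-1}$ and $Q=(I-Y)^{-1}$. Here $Y$ vanishes outside that block, where it equals a diagonal matrix $D$ with $|D|\le\mu I$.

Let $X_1,\dots,X_{\mu+2}$ be the diagonal blocks of $X=X_\sigma(s)$. Since $\det Q=1$, block elimination gives

$$\det(X+QC_\sigma)=\det\left[(I-Y)X+C_\sigma\right]=\det(I+X)\det\left[I-(I-\widehat C)\widehat G\right],$$

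where $\widehat C$ is determined by $\sigma$ on the last block and

$$\widehat G=(I+DX_1)\prod_{i=1}^{\mu+2}(I+X_i)^{-1}.$$

Put $t=s/\alpha$. The $j$th diagonal entry of $X$ is $t(1+\omega_j)$ if $j\in\sigma$ and $t(1+1/\omega_j)$ otherwise. One of these values is at most $2t$, and the other is at least $2t$. We can therefore fix $\sigma$ on the first $\mu+1$ blocks, independently of $s$, so that $X_1\le2tI$ and $X_i\ge2tI$ for $2\le i\le\mu+1$. As $1+2\mu t\le(1+2t)^\mu$, we obtain

$$|\widehat G|\le(I+X_{\mu+2})^{-1}.$$

For either choice of each index in the last block, the corresponding entry of $\widehat G$ starts at one, never exceeds one and tends to zero as $s\to\infty$. Take the first $s$ at which the smallest of these $2r$ entries reaches $1/(1+\delta)$. Complete $\sigma$ according to (16) and apply Lemma 1(ii). ∎

### 4.2 | Arbitrary partitions with bounded overlap

**Theorem 5.** *For every $\eta>0$ and every integer $\mu\ge1$, there are constants $c>0$ and $\kappa$, and $\eta$-pairs of arbitrarily large order $n$ with unit diagonal, with the following properties:*

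*(i) the number of nonzeros in each row and column, and the spectral condition number of each representative, are at most $\kappa$;*

*(ii) for every $\Omega$, every $\ell$ and all weights, the MM method is unstable provided that*

- *the off-diagonal entries of $M_k$ are supported in $\mathcal I_k\times\mathcal I_k$, where $|\mathcal I_k|\le cn$ and each index belongs to at most $\mu$ of the sets $\mathcal I_k$;*
- *each $M_k$ has a positive diagonal and satisfies $|m_{ij}|\le\mu\,m_{jj}\max(|a_{ij}|,|b_{ij}|)$ for $i\ne j$.*

*The last condition holds for $H$-compatible splittings, and for AOR splittings with $|\beta|\le\mu$ in any ordering.*

*Proof.* For every $\lambda>0$, there are regular graphs of fixed degree and arbitrarily large order $d$ whose normalized adjacency matrix $\Gamma$ satisfies $\|\Gamma-\Pi\|_2\le\lambda$ [17]. Set

$$A=I-(I_r-\widehat A)\otimes\Gamma,\qquad B=I-(I_r-\widehat B)\otimes\Gamma,\qquad c=\lambda/r .$$

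All estimates below are in the spectral norm, with constants depending only on $\eta$ and $\mu$.

The $H_+$ property follows from (8), and the entrywise conditions are inherited from $(\widehat A,\widehat B)$. Every representative is within $O(\lambda)$ of the corresponding representative of (10) with $\nu=1$. For small $\lambda$, Lemma 3 therefore gives positive determinants and proves (i).

Let $\overline V$ be the entrywise maximum of $|I-\widehat A|$ and $|I-\widehat B|$. Then $|Y_k|$ is bounded by $\mu$ times the restriction of $\overline V\otimes\Gamma$ to $\mathcal I_k\times\mathcal I_k$. This restriction has norm $O(\lambda+|\mathcal I_k|/d)=O(\lambda)$. Hence $R_k=(I-Y_k)^{-1}-I$ has norm $O(\lambda)$ and is supported in $\mathcal I_k\times\mathcal I_k$. By convexity and the bound on the overlap,

$$\|(Q-I)x\|_2^2\le\sum_k\|R_kx\|_2^2\le O(\lambda^2)\sum_k\|x_{\mathcal I_k}\|_2^2=O(\lambda^2)\|x\|_2^2 .$$

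Let $\sigma$ be a union of classes, with associated representative $\widehat C$, and put $G=(I+X_\sigma(s))^{-1}$. Since $\|G\|_2\le1$,

$$(X_\sigma(s)+QC_\sigma)G=I-UL+O(\lambda),\qquad L=d^{-1}(I-\widehat C)U^TG. \tag{17}$$

Here $LU=(I-\widehat C)\widehat G$, where $\widehat G$ contains the means of the diagonal of $G$ over the classes.

Each class has two possible means, according to whether it lies in $\sigma$. Both decrease continuously from one to zero as $s$ grows. Choose $s$ so that the smallest of these $2r$ means is $1/(1+\delta)$, and choose $\sigma$ by (16). Then $\det(I-UL)\le-4^{-r}$, and

$$(I-UL)^{-1}=I+U(I-LU)^{-1}L$$

has norm $O(1)$. For small $\lambda$, the determinant of the matrix in (17) is therefore negative, and Lemma 1(ii) applies. ∎

## 5 | CONCLUSIONS

We have shown that the domination hypothesis in the convergence theory of MM methods cannot be replaced by unique solvability, even when it is violated by an arbitrarily small factor and the method is chosen after the matrices. On the dense pairs of Theorem 3, no MMAOR method in the known parameter range is stable, and every stable $H$-compatible multisplitting contains an irreducible local system of order proportional to $n$. Sparse pairs exclude the methods considered in Theorems 2, 4 and 5, under the stated restrictions on the partition, the ordering or the overlap. By Proposition 1, this obstruction does not occur for uniquely solvable standard LCPs.

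Our results concern the stationary iteration (3). They do not cover two-step or nonstationary variants, nor methods that evaluate the modulus at the new iterate. We also leave open whether a single pair can exclude all partitions into small blocks when the local matrices are completely arbitrary.
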